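\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\bC}{\mathbf C}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fV}{\mathfrak V}
\newcommand{\fX}{\mathfrak X}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Rates from FTH to ITH optimal controls]{From finite to infinite time-horizon optimal controls: convergence rates without second-order conditions}
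\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite time-horizon optimal control problems with energy-like costs are compared with their infinite time-horizon counterpart, whose sublevel sets are assumed weakly compact. The dynamics may be nonlinear, unstable, nonautonomous, and infinite-dimensional. First, the vanishing of the cost-to-go required in a convergence theorem of Rodrigues is relaxed to boundedness. Then a class of analytic systems with stabilizable linearization and quadratic control cost is considered. If the control constraints are absent or inactive, every family of finite time-horizon minimizers that is bounded in an $L^2$-type norm is shown to approach the set of infinite time-horizon minimizers exponentially fast, on bounded time intervals. This holds for every initial state of finite cost and every terminal penalty that is Lipschitz on bounded sets, with no uniqueness or second-order condition. Examples show that the exponent is optimal up to an arbitrarily small loss, and that the exponential rate can fail for $C^\infty$ data and for active constraints.
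\end{abstract}

\maketitle

\section{Introduction}

This note is concerned with how fast the solutions of finite time-horizon (FTH) optimal control problems approach those of the corresponding infinite time-horizon (ITH) problem. The question arises whenever a stabilizing optimal control is computed on a truncated interval, as in receding horizon control.

Our starting point is a theorem of Rodrigues~\cite[Thm.~2.13]{Rod} on energy-like costs with weakly compact sublevel sets. It requires the terminal penalty to be dominated by a function of the ITH value. It also requires the ITH cost-to-go, evaluated along the FTH solutions at suitable times, to tend to zero. The conclusion is that the optimal costs converge along a sequence of horizons, and that a subsequence of the solutions converges weakly on bounded intervals. No rate is given.

We improve this result in two steps. In Theorem~\ref{T:abstract} we keep the generality of~\cite{Rod} and show that a \emph{bounded} cost-to-go is enough. For a quadratic control cost, the controls then converge strongly on the whole horizon.

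The main result, Theorem~\ref{T:main}, concerns analytic systems with a stabilizable linearization (Assumptions~\ref{A:an} and~\ref{A:stab}). Suppose that the control constraints are absent or inactive at the ITH solutions. Then, for every bounded family $(y^T,u^T)$ of FTH solutions, there are ITH solutions $(\widehat y^T,\widehat u^T)$ such that, for each $r>0$ and large $T$,
\begin{equation}\label{intro}
\max_{[0,r]}|y^T-\widehat y^T|+|u^T-\widehat u^T|_{L^2(0,r)}\le C_r\,\e^{-\lambda T/(k-1)}.
\end{equation}
Here $\lambda$ is any number below the decay rate of the linearized optimal dynamics, and $k\ge2$ is an order of growth of the ITH cost, which we prove to be finite. The initial state is any state of finite cost. The ITH solutions may be degenerate and need not be isolated. The terminal penalty only has to be Lipschitz on bounded sets. If it vanishes at the origin and the cost controls the final state, the exponent doubles. We also estimate the optimal costs at an exponential rate, and for this the constraints may be active.

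Qualitative convergence results go back at least to~\cite[Ch.~III]{Lions}. For {\sc ode}s we refer to~\cite{MS} and to the $\Gamma$-convergence results in~\cite{DF,DLF}. For semilinear parabolic equations we refer to~\cite{CK22,CK26,CJ}. The closest quantitative results that we know are of two kinds. In~\cite{CK26,CJ} the truncation error is estimated near a minimizer that satisfies a second-order sufficient condition. In~\cite{KP} the rate $\e^{-2\lambda T}$ is obtained for stabilizable and detectable bilinear systems with small initial states; it corresponds to $k=2$ with the doubled exponent. Estimate~\eqref{intro} needs neither a second-order condition nor smallness. Detectability is not assumed either. The coercivity that we need is derived from the compactness hypothesis of~\cite{Rod}.

Exponential turnpike estimates are known locally~\cite{TZ,TZZ} and, for some systems, with large data~\cite{EGPZ,TZZ26}. They bound the distance to a steady or periodic optimum. At a fixed time that distance need not tend to zero as $T\to+\infty$, so they do not give~\eqref{intro}. Our estimate for the costs is related to the expansion with remainder $o(1)$ in~\cite{ATZ}, proved for finite-dimensional dissipative problems with fixed endpoints and controllable linearization.

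Several ideas in the proofs are borrowed. FTH solutions are extended by concatenation as in~\cite{Rod}. The local value function is constructed in the spirit of~\cite{Lukes}, and square summability is turned into exponential decay as in~\cite{Datko}. The comparison of a growth condition with a Lipschitz perturbation is standard in sensitivity analysis~\cite[Sect.~4.4]{BS}. The reduction to a finite-dimensional {\L}ojasiewicz inequality is due to Simon~\cite{Simon}; see~\cite{Sca} for its use on gradient flows of FTH control problems.

\bigskip\noindent
{\bf Contents and notation.}
The results are proved in section~\ref{S:ocp} and their hypotheses are discussed in section~\ref{S:ass}. Section~\ref{S:ex} contains the examples on sharpness and an application to the Schl\"ogl equation. Section~\ref{S:end} lists the limitations.

We write $\R_s\coloneqq(s,+\infty)$ and $I_j\coloneqq(j,j+1)$ for $j\in\N=\{0,1,\dots\}$. The symbol $\ddag$ denotes concatenation in time. A norm of a control without subscript is its $L^2$-norm. The positive constants $c$ and $C$ may change from line to line, and never depend on the horizon or on time indices.

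\section{Optimal control problems}\label{S:ocp}

\subsection{General setting}
Let $\cH$ be a real separable Hilbert space and let $\bC\subseteq\R^M$ be closed and convex. On intervals $I=(\iota_0,\iota_1)\subseteq\R_0$ we study the system
\begin{equation}\label{sys}
\dot y(t)=f(t,y(t),u(t)).
\end{equation}
The cost of a pair $\zeta=(y,u)$ is
\[
\cJ_I(\zeta)\coloneqq\tfrac12|\cO\zeta|^2_{L^2(I)},\qquad (\cO\zeta)(t)\coloneqq\bigl(\cQ(t,y(t)),\,\cN(u(t))\bigr).
\]
The maps $\cQ$ and $\cN$ take values in separable Hilbert spaces, are continuous in $y$ and $u$, and $\cQ$ is measurable in $t$. Given a continuous $\cP\colon\cH\to\R$, we put
\[
\cJ_I^\cP(\zeta)\coloneqq\cJ_I(\zeta)+\tfrac12\cP(y(\iota_1))^2\ \text{ if }\iota_1<+\infty,\qquad \cJ^\cP_I\coloneqq\cJ_I\ \text{ otherwise}.
\]

Banach spaces $\cX_I=\cX_I^y\times\cX_I^u$ are given. A \emph{trajectory} on $I$ is a pair that belongs to $\cX_{I'}$ and solves~\eqref{sys} on every bounded interval $I'\subseteq I$. It is \emph{admissible} if, in addition, it belongs to $\cX_I$ and $u(t)\in\bC$ almost everywhere. The set of admissible pairs with $y(\iota_0)=x$ is $\fX_I^x$.

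\begin{problem}\label{Pb}
Given $x\in\cH$ and $I$, minimize $\cJ_I^\cP$ over $\fX_I^x$.
\end{problem}

The infimum is denoted by $\fV_s(x)$ for $I=\R_s$ and by $\fV^T(x)$ for $I=(0,T)$. After a translation, the initial time is $0$. We fix one initial state $z$ and abbreviate
\[
\fX\coloneqq\fX^z_{\R_0},\qquad \cJ\coloneqq\cJ_{\R_0},\qquad V\coloneqq\fV_0(z),\qquad \fS\coloneqq\{\zeta\in\fX\mid\cJ(\zeta)=V\}.
\]

\begin{assumption}\label{A:conc}
The elements of $\cX_I^y$ are continuous from $\overline I$ into $\cH$, and restriction to a subinterval is a bounded operator. Concatenation of two pairs with matching states preserves membership in the spaces $\cX$ and the property of being a trajectory.
\end{assumption}

\begin{assumption}\label{A:comp}
We have $V<+\infty$. Every set $\{\zeta\in\fX\mid\cJ(\zeta)\le c\}$ is weakly compact in $\cX_{\R_0}$, and on it $\cO$ is sequentially weakly continuous into $L^2(\R_0)$.
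\end{assumption}

These correspond to~\cite[Assums.~2.5--2.8]{Rod}, with finite cost required only at $z$. By the direct method, $\fS\ne\emptyset$.

\subsection{Bounded cost-to-go}

\begin{theorem}\label{T:abstract}
Let Assumptions~\ref{A:conc} and~\ref{A:comp} hold. Let $T_n\to+\infty$ and let $\zeta^n=(y^n,u^n)$ solve Problem~\ref{Pb} on $(0,T_n)$ with initial state $z$. Suppose that $\cP(\overline y(T_n))\to0$ for some $(\overline y,\overline u)\in\fS$, and that
\begin{equation}\label{bdd0}
\sup_n\fV_{t_n}(y^n(t_n))<+\infty\quad\text{for some } t_n\le T_n\text{ with }t_n\to+\infty.
\end{equation}
Then $\fV^{T_n}(z)\to V$ and $\cP(y^n(T_n))\to0$. Every subsequence has a further subsequence along which, for some $\widehat\zeta\in\fS$,
\[
\zeta^n\rightharpoonup\widehat\zeta\ \text{ in }\cX_{(0,r)}\text{ for all }r>0,\qquad |\cO\zeta^n-\cO\widehat\zeta|_{L^2(0,T_n)}\to0.
\]
\end{theorem}

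\begin{proof}
Restricting $(\overline y,\overline u)$ to $(0,T_n)$ gives $\limsup\fV^{T_n}(z)\le V$. Continue $\zeta^n|_{(0,t_n)}$ by an admissible pair of cost at most $\fV_{t_n}(y^n(t_n))+1$. The resulting pairs $\chi^n\in\fX$ have bounded cost. Hence any subsequence has a further one with $\chi^n\rightharpoonup\widehat\zeta\in\fX$, and $\zeta^n\rightharpoonup\widehat\zeta$ on each $(0,r)$.

Let $o_n$ be the extension of $\cO\zeta^n$ by zero. The difference $o_n-\cO\chi^n$ is bounded in $L^2(\R_0)$ and vanishes on $(0,t_n)$. Thus $o_n\rightharpoonup\cO\widehat\zeta$, and
\[
2V\le|\cO\widehat\zeta|_{L^2}^2\le\liminf|o_n|_{L^2}^2\le\limsup\bigl(|o_n|_{L^2}^2+\cP(y^n(T_n))^2\bigr)\le2V.
\]
So $\widehat\zeta\in\fS$, the terminal penalties tend to zero, and $o_n$ converges strongly. The two scalar limits hold for the whole sequence because the subsequence was arbitrary.
\end{proof}

This contains~\cite[Thm.~2.13]{Rod}. Indeed, \cite[Assum.~2.9 and Cor.~2.12]{Rod} give $\cP(\overline y(T))\to0$, and a diagonal choice in~\cite[Assum.~2.10]{Rod} gives~\eqref{bdd0} with values that even tend to zero.

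\subsection{Analytic systems}
For a pair $\zeta=(y,u)$ on $I$ we write $x_j\coloneqq y(j)$, $v_j\coloneqq u|_{I\cap I_j}$, and
\[
|\zeta|_j^2\coloneqq\sup_{I\cap I_j}|y|_{\cH}^2+|v_j|^2,\qquad \|\zeta\|^2=\|\zeta\|_I^2\coloneqq\sum_{j\,:\,I\cap I_j\ne\emptyset}|\zeta|_j^2.
\]
Distances to $\fS$ are taken in the norm $\|\cdot\|_{\R_0}$.

\begin{assumption}\label{A:an}
We have $\cN(u)=u$, $\cX^u_I=L^2(I,\R^M)$, $0\in\operatorname{int}\bC$, $f(t,0,0)=0$, and $\cQ(t,0)=0$. The function $\cP$ is Lipschitz on bounded sets. Moreover:
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2em]
\item A trajectory on $\R_s$ belongs to $\cX_{\R_s}$ if and only if $\|\zeta\|<+\infty$. Also, $\|\cdot\|_{\R_0}\le C|\cdot|_{\cX_{\R_0}}$.
\item For each $R>0$ there are $\varrho,C>0$ with the following two properties. The maps $\cQ(t,\cdot)$ extend holomorphically, with bound $C$, to the complex $\varrho$-neighborhood of the real ball of radius $R$. For each trajectory $(y,u)$ on an interval $I$ of length at most $1$, with $\sup_I|y|\le R$ and $|u|\le R$, there is a holomorphic map $S$, bounded by $C$, from the complex $\varrho$-ball around $(y(\iota_0),u)$ in $\cH\times L^1(I,\R^M)$ into the complexification of $\mathcal C(\overline I,\cH)$, such that for real $(x,v)$ with $v\in L^2$ the function $S(x,v)$ is the unique state with initial value $x$ and control $v$.
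\item For real arguments in this ball, $v^n\rightharpoonup v$ in $L^2$ implies $S(x,v^n)\to S(x,v)$.
\end{enumerate}
\end{assumption}

Let $S_j$ be the map $S$ of the zero trajectory on $I_j$, and let $F_j(x,v)\coloneqq S_j(x,v)(j+1)$.

\begin{assumption}\label{A:stab}
There are $\mu>0$ and uniformly bounded linear operators $K_j\colon\cH\to L^2(I_j,\R^M)$ such that $L_jx\coloneqq DF_j(0)(x,K_jx)$ satisfies $|L_{j-1}\cdots L_i|\le C\e^{-2\mu(j-i)}$ for $j\ge i$.
\end{assumption}

A \emph{linearized trajectory} on $\R_m$, $m\in\N$, is a pair $\widetilde\zeta=(\widetilde y,\widetilde u)$ of finite norm, with continuous state and $\widetilde y|_{I_j}=DS_j(0)(\widetilde x_j,\widetilde v_j)$ for $j\ge m$. Its cost is
\[
\widetilde\cJ(\widetilde\zeta)\coloneqq\tfrac12|D_y\cQ(\cdot,0)\widetilde y|_{L^2}^2+\tfrac12|\widetilde u|^2 .
\]
Let $\lambda_*$ be the supremum of the numbers $\lambda$ for which there is $C$ such that, for all large $m$, the minimizers of $\widetilde\cJ$ with prescribed initial state satisfy $|\widetilde x_j|\le C\e^{-\lambda(j-m)}|\widetilde x_m|$. Lemma~\ref{L:local} will show that these minimizers exist and that $\lambda_*\in(0,+\infty]$.

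\subsection{Auxiliary results}
For the rest of section~\ref{S:ocp} we impose Assumptions~\ref{A:conc}, \ref{A:comp}, \ref{A:an}, and~\ref{A:stab}. ``Small'' means below a threshold independent of the time indices. A family of maps is \emph{uniformly analytic} if its members extend holomorphically to a ball around $0$ with a common radius and bound. By Cauchy's estimates, their derivatives of each order are then uniformly bounded on a smaller ball. The same applies to the maps in Assumption~\ref{A:an}(b).

We record two elementary estimates. Suppose that $|\Lambda_{j-1}\cdots\Lambda_i|\le C_0\e^{-\alpha(j-i)}$ for $j\ge i\ge m$, and that $|\Delta_{j+1}-\Lambda_j\Delta_j|\le\beta_j|\Delta_j|+\gamma_j$. Then
\begin{equation}\label{gron}
|\Delta_j|\le C_0\Bigl(\Gamma_{j,m}|\Delta_m|+\sum_{i=m}^{j-1}\Gamma_{j,i+1}\gamma_i\Bigr),\qquad \Gamma_{j,i}\coloneqq\prod_{l=i}^{j-1}(\e^{-\alpha}+C_0\beta_l).
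\end{equation}
Indeed, variation of constants bounds $|\Delta_j|$ by
\[
E_j\coloneqq C_0\e^{-\alpha(j-m)}|\Delta_m|+C_0\sum_{i=m}^{j-1}\e^{-\alpha(j-1-i)}(\beta_i|\Delta_i|+\gamma_i),
\]
and $E_{j+1}\le(\e^{-\alpha}+C_0\beta_j)E_j+C_0\gamma_j$.

Next, let $\Pi$ be the pointwise projection onto $\bC$, and let $\bC$ contain the ball of radius $r_0$ around $0$. The function $(\Pi v'-v')-(\Pi v-v)$ is pointwise bounded by $2|v'(t)-v(t)|$. It vanishes outside a set of measure at most $r_0^{-2}(|v|^2+|v'|^2)$. Hence its $L^1$-norm is at most $C(|v|+|v'|)|v'-v|$. Since $DS_j(0)$ is bounded on $\cH\times L^1$, Taylor's formula gives, for small $p=(x,v)$ and $p'=(x',v')$ in $\cH\times L^2$,
\begin{equation}\label{sat}
\sup_{I_j}\bigl|S_j(x',\Pi v')-S_j(x,\Pi v)-DS_j(0)(p'-p)\bigr|\le C(|p|+|p'|)\,|p'-p|.
\end{equation}

For a pair $\zeta$ with final time $T\le+\infty$ we put
\[
\sigma_j\coloneqq\sum_{j\le i<T}\e^{-\mu(i-j)}|\zeta|_i+\e^{-\mu(T-j)}|\cP(y(T))|,
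\]
omitting the last term if $T=+\infty$. If $\|\zeta\|\le R$, then $\sigma_j$ is bounded by a constant depending only on $R$.

\begin{lemma}\label{L:track}
For each $R>0$ there are $\eta_R,C_R>0$ as follows. Let $\zeta$ be admissible on $I=(m,T)$, with $m\in\N$, $T\le+\infty$, and $\|\zeta\|\le R$. If $|\Delta|\le\eta_R$, there is $\zeta'\in\fX_I^{x_m+\Delta}$ with
\begin{equation}\label{track}
|\zeta'-\zeta|_j\le C_R\e^{-\mu(j-m)}|\Delta|,\qquad |\cJ_I^\cP(\zeta')-\cJ_I^\cP(\zeta)|\le C_R|\Delta|(\sigma_m+|\Delta|).
\end{equation}
If $\zeta$ solves Problem~\ref{Pb}, then $|u|_{L^\infty(I_j)}\le C_R\sigma_j$ for $m\le j<T-1$.
\end{lemma}

\begin{proof}
Define recursively $\Delta_j\coloneqq x_j'-x_j$ and $v_j'\coloneqq\Pi(v_j+K_j\Delta_j)$. On an incomplete last interval take $v'_j\coloneqq v_j$. As long as $|\Delta_j|\le\eta$, with $\eta$ small depending on $R$, the state exists on the next interval and $|\zeta'-\zeta|_j\le C_R|\Delta_j|$. On complete intervals we also have
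\[
|\Delta_{j+1}-L_j\Delta_j|\le C_R(|\zeta|_j+\eta)|\Delta_j|.
\]
This follows from~\eqref{sat} if $|\zeta|_j$ is small, and from the Lipschitz bound otherwise. With $n=j-m$ we have $\sum_{i=m}^{j-1}|\zeta|_i\le R\sqrt n$. Thus~\eqref{gron} gives, for small $\eta$,
\[
|\Delta_j|\le C\exp\bigl(-2\mu n+C_R(R\sqrt n+\eta n)\bigr)|\Delta|\le C_R'\e^{-\mu n}|\Delta|.
\]
With $\eta_R\coloneqq\eta/C_R'$ the bound $|\Delta_j|\le\eta$ persists, and the first estimate follows. The second one follows by summation, since $\cQ$ and $\cP$ are Lipschitz on bounded sets and $\cQ(t,0)=0$.

Let now $\zeta$ be optimal and let $E\subseteq I_j$ be measurable. On $I_j$ replace $u$ by $(1-\theta1_E)u$, and from time $j+1$ on apply the first part. The control cost on $I_j$ drops by $\theta\int_E|u|^2+O(\theta^2)$. The state on $I_j$ changes by at most $C_R\theta\int_E|u|$, so the remaining cost grows by at most $C_R\theta\sigma_j\int_E|u|+O(\theta^2)$. Letting $\theta\downarrow0$ gives $\int_E|u|^2\le C_R\sigma_j\int_E|u|$ for every $E$, which proves the claim.
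\end{proof}

We say that $\zeta'$ \emph{tracks} $\zeta$. Tracking the zero pair on $\R_m$ from a small state $x$ gives an admissible pair of norm at most $C|x|$ and cost at most $C|x|^2$.

The next two lemmas turn the compactness in Assumption~\ref{A:comp} into coercivity. The idea is that cheap excursions from the origin could be repeated many times, which would make a sublevel set unbounded.

\begin{lemma}\label{L:coer}
There is $c_0>0$ as follows. For all $r\in(0,1]$ and $R>0$ there are $\eta>0$ and $m_0\in\N$ such that every admissible $\zeta$ on $\R_m$, with integer $m\ge m_0$, satisfies
\[
|x_m|\le\eta,\quad\|\zeta\|\le R,\quad\cJ_{\R_m}(\zeta)<c_0r^2\qquad\Longrightarrow\qquad\|\zeta\|<r.
\]
\end{lemma}

\begin{proof}
Let $R_0\ge1$ bound $\|\cdot\|$ on $\{\zeta\in\fX\mid\cJ(\zeta)\le V+1\}$, and set $c_0\coloneqq1/(10R_0^2)$. Suppose that the claim fails for some $r$ and $R$. Then there are admissible pairs $\chi^n$ on $\R_{m_n}$, with $m_n\to+\infty$, whose initial states tend to $0$, whose norms lie in $[r,R]$, and whose costs are below $c_0r^2$.

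Given $\zeta\in\fX$, we have $y(m_n)\to0$. So we can follow $\zeta$ until time $m_n$ and then track $\chi^n$. For large $n$, by~\eqref{track}, this yields $\zeta'\in\fX$ with
\[
\cJ(\zeta')\le\cJ(\zeta)+2c_0r^2,\qquad\|\zeta'\|^2\ge\|\zeta\|^2+\tfrac12r^2.
\]
Start from an element of $\fS$ and repeat this step $\lceil4R_0^2/r^2\rceil\le5R_0^2/r^2$ times. The result has cost at most $V+1$ and squared norm at least $2R_0^2$, a contradiction.
\end{proof}

\begin{lemma}\label{L:lin}
There are $m_1\in\N$ and $c>0$ such that $\widetilde\cJ(\widetilde\zeta)\ge c\|\widetilde\zeta\|^2$ for all linearized trajectories on $\R_m$, $m\ge m_1$, with $\widetilde x_m=0$.
\end{lemma}

\begin{proof}
By homogeneity let $\|\widetilde\zeta\|=2r$, with a small $r$ to be fixed. If $|\widetilde u|\ge r$, then $\widetilde\cJ(\widetilde\zeta)\ge r^2/2$. Otherwise $\|(\widetilde y,0)\|\ge\sqrt3\,r$. In that case define a trajectory $\zeta$ by
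\[
x_m\coloneqq0,\qquad v_j\coloneqq\Pi(\widetilde v_j+K_j\Delta_j),\qquad\Delta_j\coloneqq x_j-\widetilde x_j.
\]
As long as $|\Delta_j|\le r$, estimate~\eqref{sat} with $p=0$ gives
\[
\sup_{I_j}|y-\widetilde y-DS_j(0)(\Delta_j,K_j\Delta_j)|\le Cr|\Delta_j|+C|\widetilde\zeta|_j^2 .
\]
Evaluating at $j+1$ and using~\eqref{gron}, we get $|\Delta_j|\le C\sum_{i<j}\e^{-\mu(j-i)}|\widetilde\zeta|_i^2\le Cr^2$. For small $r$ the construction therefore continues for all $j$, and $\sum_j|\Delta_j|\le Cr^2$. Consequently
\[
\|(y-\widetilde y,0)\|\le Cr^2,\qquad|u|\le|\widetilde u|+Cr^2,\qquad|\cQ(\cdot,y)-D_y\cQ(\cdot,0)\widetilde y|_{L^2}\le Cr^2.
\]
So $\zeta$ is admissible and $r\le\|\zeta\|\le1$. For $m\ge m_0$, with $m_0$ given by Lemma~\ref{L:coer} for $r$ and $R=1$, we obtain
\[
\sqrt{2c_0}\,r\le\sqrt{2\cJ_{\R_m}(\zeta)}\le\sqrt{2\widetilde\cJ(\widetilde\zeta)}+Cr^2.
\]
Neither $c_0$ nor $C$ depends on $r$. Fix $r$ with $2Cr\le\sqrt{2c_0}$ and put $m_1\coloneqq m_0$.
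\end{proof}

\begin{lemma}\label{L:local}
There is $\rho>0$ such that, for $m\ge m_1$ and small $x$, there is a pair $\xi^m(x)\in\fX^x_{\R_m}$, with cost $W_m(x)$, satisfying
\begin{equation}\label{qg}
\cJ_{\R_m}(\zeta)\ge W_m(x)+c\|\zeta-\xi^m(x)\|^2
\end{equation}
for every trajectory $\zeta$ on $\R_m$ with $x_m=x$ and $\|\zeta\|\le\rho$. The maps $\xi^m$ and $W_m$ are uniformly analytic, with $\|\xi^m(x)\|+|DW_m(x)|\le C|x|$.

Let $U_j(x)$ be the control of $\xi^j(x)$ on $I_j$. Then $\xi^m(x)$ is generated by the feedback $v_j=U_j(x_j)$, and $|U_j(x)|_{L^\infty}\le C|x|$. Finally, $\widetilde\cJ$ has a unique minimizer on $\R_m$ for each initial state, and $\lambda_*>0$.
\end{lemma}

\begin{proof}
We first ignore the constraint. In the variables $h_j\coloneqq v_j-K_jx_j$ the dynamics reads
\[
x_{j+1}=L_jx_j+D_vF_j(0)h_j+r_j(x_j,h_j),
\]
where the $r_j$ are uniformly analytic and vanish to second order at $0$. The linear recursion has a bounded solution operator on $\ell^2$, uniformly in $m$. The contraction principle thus gives uniformly analytic maps $\Theta_m\colon(x_m,h)\mapsto\zeta$, defined near $0$ in $\cH\times\ell^2$. They parametrize all trajectories of small norm, and $D\Theta_m(0)$ parametrizes all linearized trajectories. In both cases $|h|_{\ell^2}$ is at most a constant times the norm of the trajectory.

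The functions $\Phi_m\coloneqq\cJ_{\R_m}\circ\Theta_m$ are uniformly analytic (extend the scalar products bilinearly). Their Taylor expansions start with the quadratic term $\widetilde\cJ\circ D\Theta_m(0)$. By Lemma~\ref{L:lin}, $D_h^2\Phi_m(0)\ge c$. Hence $\Phi_m$ is uniformly convex in $h$ on a ball independent of $m$. The implicit function theorem gives uniformly analytic critical points $h^m(x)$ with $h^m(0)=0$. Then $\xi^m(x)\coloneqq\Theta_m(x,h^m(x))$ satisfies~\eqref{qg} and the stated bounds. Differentiating $D_h\Phi_m(x,h^m(x))=0$ at $x=0$ shows that $D\xi^m(0)x$ is the unique minimizer of $\widetilde\cJ$ with initial state $x$.

Now put
\[
\phi_j(x,v)\coloneqq\tfrac12|\cQ(\cdot,S_j(x,v))|_{L^2(I_j)}^2+W_{j+1}(F_j(x,v)).
\]
Apply~\eqref{qg} to one step with control $v$ followed by $\xi^{j+1}$. For small $(x,v)$ this gives
\begin{equation}\label{bell}
\tfrac12|v|^2+\phi_j(x,v)\ge W_j(x).
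\end{equation}
On the other hand, for $v=U_j(x)$, estimate~\eqref{qg} on $\R_{j+1}$ gives
\[
W_j(x)\ge\tfrac12|v|^2+\phi_j(x,v)+c\|\xi^j(x)-\xi^{j+1}(F_j(x,v))\|_{\R_{j+1}}^2 .
\]
So~\eqref{bell} is an equality at $v=U_j(x)$, and the feedback property holds. In particular, $U_j(x)=-\nabla_v\phi_j(x,U_j(x))$. The $\phi_j$ are uniformly analytic on $\cH\times L^1$, with $D\phi_j(0)=0$. Therefore $|U_j(x)|_{L^\infty}\le C|x|$, and $\xi^m(x)$ is admissible for small $x$.

Finally, let $\Lambda_jx\coloneqq DF_j(0)(x,DU_j(0)x)$. The states of $D\xi^m(0)x$ are $\widetilde x_j=\Lambda_{j-1}\cdots\Lambda_mx$. Since $|D\xi^j(0)|\le C$, the sums $s_j\coloneqq\sum_{i\ge j}|\widetilde x_i|^2$ satisfy $s_j\le C|\widetilde x_j|^2=C(s_j-s_{j+1})$. Hence they decay geometrically, and $\lambda_*>0$.
\end{proof}

We shall measure a control by its deviation $w=v-U_j(x)$ from this feedback. Define
\[
G_j(x,w)\coloneqq F_j(x,U_j(x)+w),\qquad g_j(x,w)\coloneqq\tfrac12|U_j(x)+w|^2+\phi_j(x,U_j(x)+w)-W_j(x).
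\]
Thus $g_j(x_j,w_j)$ is the cost on $I_j$ plus $W_{j+1}(x_{j+1})-W_j(x_j)$. By~\eqref{bell} and its equality case, $g_j(x,0)=0$ and $D_wg_j(x,0)=0$. Also $D_w^2g_j(0,0)\ge1$, because $\phi_j\ge0=\phi_j(0,0)$. So, for small arguments, $g_j$ is convex in $w$ and Taylor's formula gives
\begin{equation}\label{g}
g_j(x,w)\ge\tfrac14|w|^2,\qquad|g_j(x',w)-g_j(x,w)|\le C|w|^2|x'-x|.
\end{equation}

Fix $0<\lambda<\lambda'<\lambda_*$ and enlarge $m_1$ if necessary. Let $x_{j+1}=G_j(x_j,w_j)$ and $x'_{j+1}=G_j(x_j',w_j')$ for $j\ge m\ge m_1$, where $x_m$, $x'_m$ and all $w_j,w_j'$ are small. Then
\begin{equation}\label{iss}
|x_j'-x_j|\le C\e^{-\lambda'(j-m)}|x_m'-x_m|+C\sum_{i=m}^{j-1}\e^{-\lambda'(j-i)}|w_i'-w_i|.
\end{equation}
To see this, apply~\eqref{gron} with $\Lambda_j=D_xG_j(0)$, with $\alpha\in(\lambda',\lambda_*)$, and with a small constant $\beta_j$. A first application, comparing with the zero sequence, shows that the states stay small. A second one gives~\eqref{iss}. In particular,
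\begin{equation}\label{xi}
|\xi^m(x')-\xi^m(x)|_j\le C\e^{-\lambda'(j-m)}|x'-x|.
\end{equation}

Next we show that optimal pairs stay in this local regime, except in two end layers of bounded length.

\begin{lemma}\label{L:small}
For all $R,\delta>0$ there are $\eta>0$ and $a_0\in\N$ such that, for all integers $a\ge a_0$:
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2em]
\item if $\zeta\in\fX$ and $\cJ(\zeta)\le V+\eta$, then $\|\zeta\|_{\R_a}\le\delta$;
\item if $\zeta$ solves Problem~\ref{Pb} on $(0,T)$, for any initial state, with $2a<T<+\infty$ and $\|\zeta\|\le R$, then $\|\zeta\|_{(a,b)}\le\delta$ and $|u|_{L^\infty(a,b)}\le\delta$, where $b\coloneqq\lceil T\rceil-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $R\ge R_0$ and $\delta\le1$. Take $m_0$ from Lemma~\ref{L:coer} for $\delta$ and $R+1$. Let $\eta\le1$ be small and let $n>R^2/\eta^2$ be an integer. Among any $n$ consecutive indices there is one with $|x_j|\le\eta$. Choose such an index $i\in[m_0,m_0+n)$.

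In case (i), tracking zero from $x_i$ shows that $\cJ_{\R_i}(\zeta)\le\eta+C\eta^2$. For small $\eta$, Lemma~\ref{L:coer} gives the claim.

In case (ii), choose also $l\in[\lceil T\rceil-n,T)$ with $|x_l|\le\eta$. Compare $\zeta$ with the pair that follows $\zeta$ on $(0,i)$, tracks zero on $(i,l)$, and tracks $\zeta$ on $(l,T)$. Optimality and~\eqref{track} give $\cJ_{(i,l)}(\zeta)\le C_R\eta$. Extend $\zeta|_{(i,l)}$ to $\R_i$ by tracking zero. For small $\eta$, Lemma~\ref{L:coer} applies to this extension and yields $\|\zeta\|_{(i,l)}<\delta$. If $a_0\ge m_0+n$, then $(a,b)\subseteq(i,l)$, and $\sigma_j\le C\delta+C_R\e^{-\mu(a-n)}$ for $a\le j<b$. For large $a_0$, Lemma~\ref{L:track} gives $|u|_{L^\infty(a,b)}\le C_R\delta$, with $C_R$ independent of $\delta$. It remains to rename $\delta$.
\end{proof}

\begin{corollary}\label{C:comp}
Every minimizing sequence of $\cJ$ in $\fX$ has a subsequence converging in $\|\cdot\|$ to an element of $\fS$. In particular, $\fS$ is compact. For large $a\in\N$, every $\widehat\zeta\in\fS$ coincides with $\xi^a(\widehat x_a)$ on $\R_a$.
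\end{corollary}

\begin{proof}
A subsequence $\zeta^n$ converges weakly to some $\widehat\zeta\in\fS$. The functions $\cO\zeta^n$ converge weakly and their norms converge, so the controls converge strongly in $L^2$. By Assumption~\ref{A:an}(b), the states converge uniformly on bounded intervals. The tails are controlled by Lemma~\ref{L:small}(i). The last claim follows from the same lemma, from~\eqref{qg}, and from the admissibility of $\xi^a(\widehat x_a)$.
\end{proof}

For a pair $\zeta$ on $(a,T)$ with small $x_a$, we define its excess cost
\[
\cE(\zeta)\coloneqq\cJ^\cP_{(a,T)}(\zeta)-W_a(x_a).
\]
The excess need not be small. The next lemma shows that it changes very little when $x_a$ is moved.

\begin{lemma}\label{L:key}
Let $R>0$. There is $\delta>0$ such that, for every large $a\in\N$, the following holds with a constant $C$. Let $\zeta$ and $b$ be as in Lemma~\ref{L:small}{\rm(ii)}, and put $\kappa\coloneqq\sigma_b+\e^{-\lambda T}$. Then
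\begin{equation}\label{key1}
|\zeta-\xi^a(x_a)|_j\le C\kappa\,\e^{-\lambda(T-j)},\qquad a\le j<T.
\end{equation}
Moreover, for each $|x'|\le\delta$ there is $\zeta'\in\fX_{(a,T)}^{x'}$ with
\begin{equation}\label{key2}
\cE(\zeta')\le\cE(\zeta)+C\kappa\,\e^{-\lambda T}|x'-x_a|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta$ be small and $a\ge\max\{a_0,m_1\}$. Until $\delta$ is fixed, the constants do not depend on $\delta$ or $a$. For $a\le j<b$ put $w_j\coloneqq v_j-U_j(x_j)$. Then $|w_j|_{L^\infty}\le C\delta$.

Given $|x'|\le\delta$ and $w_j'=\theta_jw_j$ with $\theta_j\in[0,1]$, we build a competitor $\zeta'$. It starts at $x'$, uses $v_j'=U_j(x_j')+w_j'$ on $(a,b)$, and tracks $\zeta$ on $(b,T)$. By~\eqref{iss}, both $|x_j'|$ and $|v_j'|_{L^\infty}$ are at most $C\delta$ up to time $b$. Hence $\zeta'$ is well defined and admissible. Summing the definition of $g_j$ gives
\[
\cE(\zeta')=\sum_{j=a}^{b-1}g_j(x_j',w_j')+\cJ^\cP_{(b,T)}(\zeta')-W_b(x_b').
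\]
The same identity holds for $\zeta$. Put $\Delta\coloneqq x_b'-x_b$. From~\eqref{track}, $|DW_b(x)|\le C|x|$, and $|x_b|\le\sigma_b$, we obtain
\begin{equation}\label{cmp}
\cE(\zeta')-\cE(\zeta)\le\sum_{j=a}^{b-1}\bigl(g_j(x_j',w_j')-g_j(x_j,w_j)\bigr)+C|\Delta|(\sigma_b+|\Delta|).
\end{equation}

First take $x'=x_a$ and change only one $w_j$, into $(1-\theta)w_j$. The left side of~\eqref{cmp} is nonnegative by optimality. By convexity and~\eqref{g}, the $j$th summand is at most $-\theta|w_j|^2/4$. We bound the other terms by~\eqref{g} and~\eqref{iss}, divide by $\theta$, and let $\theta\downarrow0$. This gives
\[
|w_j|\le C\sum_{j<i<b}\e^{-\lambda'(i-j)}|w_i|^2+C\e^{-\lambda'(b-j)}\sigma_b .
\]
Hence $\omega\coloneqq\max_j\e^{\lambda(b-j)}|w_j|$ satisfies
\[
\omega\le C\delta\,\omega\sum_{n\ge1}\e^{-(\lambda'-\lambda)n}+C\sigma_b.
\]
We fix $\delta$ so small that the first term is at most $\omega/2$, and then we fix $a$. Since $0<T-b\le a$,
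\begin{equation}\label{w}
|w_j|\le C\kappa\,\e^{-\lambda(T-j)}.
\end{equation}
For $j<b$, estimate~\eqref{key1} follows from~\eqref{w} and from~\eqref{iss} with $x'_a=x_a$ and $w'=0$. For $j\ge b$ it follows from $|\zeta|_j\le C\sigma_b$ and $|\xi^a(x_a)|_j\le C\e^{-\lambda T}$.

Now take any $|x'|\le\delta$ and $w'=w$. By~\eqref{g}, \eqref{iss}, and~\eqref{w}, the right side of~\eqref{cmp} is at most
\[
C|x'-x_a|\Bigl(\sum_{j=a}^{b-1}\e^{-\lambda'j}\kappa\,\e^{-\lambda(T-j)}+\e^{-\lambda'T}\bigl(\sigma_b+\e^{-\lambda'T}\bigr)\Bigr)\le C\kappa\,\e^{-\lambda T}|x'-x_a|.\qedhere
\]
\end{proof}

We say that $\cJ$ has \emph{growth of order} $k\ge2$ if, for some $c>0$,
\begin{equation}\label{growth}
\cJ(\zeta)-V\ge c\dist(\zeta,\fS)^k\quad\text{for all }\zeta\in\fX\text{ with }\cJ(\zeta)\le V+c.
\end{equation}
We call the constraint \emph{inactive} if the control of each element of $\fS$ takes its values, almost everywhere, in a compact subset of $\operatorname{int}\bC$. By the last claim of Lemma~\ref{L:track}, this is always so when $\bC=\R^M$.

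\begin{lemma}\label{L:loj}
If the constraint is inactive, then~\eqref{growth} holds for some $k\ge2$.
\end{lemma}

\begin{proof}
We use the inequality of {\L}ojasiewicz~\cite{Loj}, \cite[Sect.~6]{BM}: if $\psi$ is real analytic near $0\in\R^n$ and $\psi(0)=0$, there are $c,k>0$ with $|\psi(p)|\ge c\dist(p,\psi^{-1}(0))^k$ near $0$.

By Corollary~\ref{C:comp} and a finite covering, it suffices to prove the inequality in~\eqref{growth} near a given $\widehat\zeta\in\fS$. Fix a large $a$ and let $\widehat v\coloneqq\widehat u|_{(0,a)}$. For $v$ near $\widehat v$ in $L^2(0,a)$, let $\chi(v)$ be the trajectory that starts at $z$, uses $v$ on $(0,a)$, and continues with $\xi^a$. The map $\chi$ is analytic, and so is
\[
\Psi(v)\coloneqq\cJ(\chi(v))\eqqcolon\tfrac12|v|^2+\phi(v).
\]
By Assumption~\ref{A:an}(b), $\phi$ is analytic even in the $L^1$-norm. Thus $\nabla\phi$ is continuous into $L^\infty$, and $D^2\phi(\widehat v)$ maps $L^2$ into $L^\infty$. Small $L^\infty$-perturbations of $\widehat v$ are admissible, so by density $\nabla\Psi(\widehat v)=0$ and $D^2\Psi(\widehat v)\ge0$.

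By Assumption~\ref{A:an}(c), $\phi$ is sequentially weakly continuous on a ball around $\widehat v$. Let $h_n\rightharpoonup0$. For fixed small $t$, the left side of
\[
\phi(\widehat v+th_n)-\phi(\widehat v)-tD\phi(\widehat v)h_n=\tfrac12t^2D^2\phi(\widehat v)[h_n,h_n]+O(t^3)
\]
tends to zero, and the remainder is uniform in $n$. Hence $D^2\phi(\widehat v)[h_n,h_n]\to0$, so the self-adjoint operator $D^2\phi(\widehat v)$ is compact. It follows that $E\coloneqq\ker D^2\Psi(\widehat v)$ is a finite-dimensional subspace of $L^\infty$ and that $D^2\Psi(\widehat v)$ is coercive on $E^\perp$.

For small $p\in E$, the implicit function theorem gives an analytic map $\gamma(p)\in\widehat v+p+E^\perp$ with $\gamma(0)=\widehat v$ and $\nabla\Psi(\gamma(p))\in E$. The identity $\gamma=\nabla\Psi(\gamma)-\nabla\phi(\gamma)$ shows that $\gamma$ is continuous into $L^\infty$. So $\chi(\gamma(p))$ is admissible for small $p$. The analytic function $\psi\coloneqq\Psi\circ\gamma-V$ is therefore nonnegative, and $\chi\circ\gamma$ maps its zeros into $\fS$.

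Let $\zeta\in\fX$ be near $\widehat\zeta$, let $v\coloneqq u|_{(0,a)}$, and let $p$ be the $E$-component of $v-\widehat v$. By~\eqref{qg}, the uniform convexity of $\Psi$ along $E^\perp$, and the {\L}ojasiewicz inequality,
\[
\cJ(\zeta)-V\ge c\bigl(\|\zeta-\chi(v)\|^2+|v-\gamma(p)|^2+\dist(p,\psi^{-1}(0))^k\bigr),
\]
where we may take $k\ge2$. Since $\chi$ and $\gamma$ are locally Lipschitz, the right side is at least a positive multiple of $\dist(\zeta,\fS)^k$.
\end{proof}

\subsection{The main result}
Let $\mathcal T\subseteq\R_0$ be unbounded. For each $T\in\mathcal T$ let $\zeta^T=(y^T,u^T)$ be any solution of Problem~\ref{Pb} on $(0,T)$ with initial state $z$. The following condition is optional and serves only to double the exponent:
\begin{equation}\label{D}
\cP(0)=0,\qquad|y^T(T)|^2\le C\bigl(|y^T(t)|^2+\cJ^\cP_{(t,T)}(\zeta^T)\bigr)\quad\text{for }0\le t<T,\ T\in\mathcal T.
\end{equation}

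\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:conc}, \ref{A:comp}, \ref{A:an}, and~\ref{A:stab} hold, and suppose that
\begin{equation}\label{bdd}
\sup_{T\in\mathcal T}\fV_T(y^T(T))<+\infty\qquad\text{or}\qquad\sup_{T\in\mathcal T}\|\zeta^T\|<+\infty.
\end{equation}
Let $0<\lambda<\lambda_*$. Put $\eps_T\coloneqq\e^{-2\lambda T}$ if~\eqref{D} holds, and $\eps_T\coloneqq\e^{-\lambda T}$ otherwise. Then the following holds for all large $T\in\mathcal T$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.2em]
\item There are ITH solutions $\widehat\zeta^T\in\fS$ and numbers $d_T\to0$ such that, on $(0,T)$,
\begin{equation}\label{main}
|\zeta^T-\widehat\zeta^T|_j\le C\bigl(d_T\,\e^{-\lambda j}+\eps_T\,\e^{\lambda j}\bigr),\qquad0\le j<T.
\end{equation}
\item If $\bC=\R^M$, or more generally if the constraint is inactive, there is $k\ge2$ with
\begin{equation}\label{rate}
d_T\le C\eps_T^{1/(k-1)}.
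\end{equation}
With or without active constraints, \eqref{rate} holds for every $k$ satisfying~\eqref{growth}.
\item If $\cP(0)=0$, then $|\fV^T(z)-\fV_0(z)|\le C\eps_T$. For general $\cP$, if the FTH problems with initial state $0$ and $T\in\mathcal T$ have solutions of bounded norm, then
\[
|\fV^T(z)-\fV_0(z)-\fV^T(0)|\le C\eps_T.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: bounds.} By Corollary~\ref{C:comp} and~\eqref{xi}, an ITH optimal state satisfies $|\widehat y(T)|\le C\e^{-\lambda T}$. Restricting the pair to $(0,T)$ shows that $\fV^T(z)$ is bounded, and that
\begin{equation}\label{upper}
\fV^T(z)\le V+C\e^{-2\lambda T}\qquad\text{if }\cP(0)=0.
\end{equation}
Under the first alternative in~\eqref{bdd}, the pairs $\zeta^T$ extend to elements of $\fX$ of bounded cost. So in both cases $\|\zeta^T\|\le R$ for some $R$. Fix $\delta$ and $a$ as in Lemma~\ref{L:key}. We take $a$ so large that every $\widehat\zeta\in\fS$ has $|\widehat x_a|\le\delta$ and equals $\xi^a(\widehat x_a)$ on $\R_a$. We write $\zeta=\zeta^T$, and note that $\e^{-\lambda T}\le\kappa\le C$.

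\smallskip
\emph{Step 2: the number $\vartheta\coloneqq\kappa\e^{-\lambda T}$ is at most $C\eps_T$.} Only the case~\eqref{D} needs an argument. By~\eqref{xi} and~\eqref{key1},
\[
|x_m|\le C\bigl(\e^{-\lambda m}+\kappa\,\e^{-\lambda(T-m)}\bigr),\qquad a\le m\le b.
\]
The two terms are equal at the time $t_*\coloneqq\frac T2-\frac{\log\kappa}{2\lambda}\in[\frac T2-C,T]$. For $m\coloneqq\min\{b,\lfloor t_*\rfloor\}$ we thus have $|x_m|^2\le C\vartheta$. Tracking zero from $x_m$ gives $V\le\cJ_{(0,m)}(\zeta)+C\vartheta$. Together with~\eqref{upper} and~\eqref{D}, this yields
\[
\cJ^\cP_{(m,T)}(\zeta)+|y(T)|^2\le C\vartheta.
\]
Extend $\zeta|_{(m,T)}$ with zero control up to $\lceil T\rceil$, and then by tracking zero. For large $T$ the extension has cost at most $C\vartheta$ and norm at most $R+1$. Since $\vartheta\to0$ and $m\to+\infty$, Lemma~\ref{L:coer} shows that its norm is eventually below $\rho$. Then~\eqref{qg} gives $\|\zeta\|^2_{(m,T)}\le C\vartheta$, and so $\sigma_b^2\le C\vartheta$. Hence $\kappa^2\le C\kappa\e^{-\lambda T}$, that is, $\vartheta\le C\e^{-2\lambda T}$.

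\smallskip
\emph{Step 3: proof of {\rm(i)} and {\rm(ii)}.} Define
\[
\zeta^\sharp\coloneqq\zeta|_{(0,a)}\ddag\,\xi^a(x_a)\in\fX,\qquad d_T\coloneqq\dist(\zeta^\sharp,\fS),
\]
and let $\widehat\zeta=\widehat\zeta^T\in\fS$ attain this distance. We have
\begin{equation}\label{split}
\fV^T(z)=\cJ(\zeta^\sharp)+\cE(\zeta).
\end{equation}
Take $\zeta'$ from Lemma~\ref{L:key} with $x'=\widehat x_a$. The pair $\widehat\zeta|_{(0,a)}\ddag\,\zeta'$ is admissible on $(0,T)$, and its FTH cost is $V+\cE(\zeta')$. By optimality, \eqref{split}, \eqref{key2}, and Step~2,
\begin{equation}\label{gap}
0\le\cJ(\zeta^\sharp)-V\le C\eps_T|\widehat x_a-x_a|\le C\eps_T\min\{d_T,2\delta\}.
\end{equation}
Thus $d_T\to0$ by Corollary~\ref{C:comp}. For $j<a$, estimate~\eqref{main} holds by the definition of $d_T$. For $j\ge a$ it follows from~\eqref{key1} and~\eqref{xi}. If~\eqref{growth} holds, then~\eqref{gap} gives $c\,d_T^k\le C\eps_Td_T$, which is~\eqref{rate}. Lemma~\ref{L:loj} completes the proof of (ii).

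\smallskip
\emph{Step 4: proof of {\rm(iii)}.} Take $\zeta'$ from Lemma~\ref{L:key} with $x'=0$, and precede it by the zero pair. By~\eqref{split},
\[
\fV^T(0)\le\cE(\zeta')\le\cE(\zeta)+C\eps_T\le\fV^T(z)-V+C\eps_T.
\]
If $\cP(0)=0$, then $\fV^T(0)=0$ and~\eqref{upper} is the opposite inequality. Otherwise $\eps_T=\e^{-\lambda T}$. Let $\zeta^0$ be the FTH solution with initial state $0$; we may assume that $R$ bounds its norm as well. Apply Lemma~\ref{L:key} to $\zeta^0$ with $x'=\widehat x_a$, and precede the resulting pair by $\widehat\zeta|_{(0,a)}$. Since $W_a\ge0$,
\[
\fV^T(z)\le V+\cE(\zeta^0)+C\eps_T\le V+\fV^T(0)+C\eps_T.\qedhere
\]
\end{proof}

Estimate~\eqref{intro} is a special case of (i) and (ii). If~\eqref{D} and~\eqref{rate} hold, summing~\eqref{main} also gives a bound on the whole horizon,
\begin{equation}\label{whole}
\|\zeta^T-\widehat\zeta^T\|_{(0,T)}\le C\bigl(\e^{-2\lambda T/(k-1)}+\e^{-\lambda T}\bigr).
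\end{equation}

\section{Remarks on the assumptions}\label{S:ass}

\subsection{The boundedness condition}
Estimate~\eqref{main} implies that $\|\zeta^T\|$ is bounded for large $T$. So, up to discarding small horizons, \eqref{bdd} is necessary as well as sufficient for it.

The condition can often be checked without knowing the solutions. Suppose that $\fV_s$ is bounded on bounded sets, uniformly in $s$. Then~\eqref{bdd} holds as soon as the final states $y^T(T)$ are bounded. Since the FTH costs are bounded, this is the case if $|\cP(x)|\to+\infty$ as $|x|\to+\infty$. For $\cP(x)=|x|$, condition~\eqref{D} holds as well.

Some condition of this kind is needed, as is known from the theory of Riccati equations~\cite{CW}. Take $\cH=\bC=\R^2$, $\cX_I^y=W^{1,2}(I,\R^2)$, $\cN(u)=u$, and
\[
\dot y=Ay+u,\qquad A=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad\cQ=0,\qquad z=(1,0).
\]
Admissible ITH pairs satisfy $y(t)=-\int_t^\infty\e^{A(t-\tau)}u(\tau)\,\mathrm d\tau$. This gives Assumption~\ref{A:comp} and $\fV_s(x)=|x|^2$, and the other three assumptions are immediate. For $\cP(y)=y_1$, minimizing the resulting quadratic function of $u$ gives
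\[
\fV^T(z)=\frac12\,\frac{\e^{2T}\cos^2T}{1+(\e^{2T}-1)/2}=\frac{\cos^2T}{1+\e^{-2T}},
\]
which has no limit. For $\cP(y)=|y|$, Theorem~\ref{T:main} applies with the doubled exponent, although the running cost detects no unstable mode.

\subsection{Analyticity and stabilizability}
Consider mild solutions of
\[
\dot y=Ay+f_0(t,y)+B(t,y)u,
\]
where $A$ generates a strongly continuous semigroup on $\cH$. Let $f_0$ and $B$ take values in $\cH$ and $\cH^M$, be measurable in $t$, and have holomorphic extensions as required of $\cQ$. Then Picard iteration and Gronwall's lemma give Assumption~\ref{A:an}(b). Solutions may blow up for some controls, since the assumption only concerns neighborhoods of existing trajectories.

Assumption~\ref{A:an}(c) holds too, by the argument of~\cite{BMS}. Along a fixed state $y$, the kernels $\tau\mapsto1_{\{\tau<t\}}\e^{(t-\tau)A}B(\tau,y(\tau))$, $t\in\overline I$, form a compact subset of $L^2(I,\cH^M)$. Their integrals against a weakly null sequence of controls therefore tend to zero uniformly in $t$, and Gronwall's lemma concludes. The semigroup need not be compact.

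Assumption~\ref{A:stab} holds if a bounded feedback stabilizes the linearization at the origin uniformly exponentially. One takes for $K_jx$ the control produced on $I_j$ by the linear closed loop starting at $x$.

\section{Examples}\label{S:ex}

\subsection{Optimality of the exponents}\label{sS:sharp}
Let $y=(y_0,y_1,y_2)\in\R^3$, $u\in\R^2$, $z=(1,0,0)$, $\cX_I^y=W^{1,2}(I,\R^3)$, and $\cN(u)=u$. Let $\beta$ be bounded with $\int_0^1\beta^2=1$, and let $\varphi$ be a function to be chosen. We set
\[
\begin{array}{lll}
\dot y=(0,u_1,\beta(t)u_2),\quad&\cQ=0,&\text{for }0<t<1,\\
\dot y=0,&\cQ=\bigl(y_1^2+y_2^2-5y_0^2,\ \varphi(y_0,y_2)\bigr),\quad&\text{for }1<t<2,\\
\dot y=-y,&\cQ=\sqrt2\,(y_1,y_2),&\text{for }t>2.
\end{array}
\]
The state in $W^{1,2}(\R_0,\R^3)$ is a continuous affine function of $u\in L^2$. Hence, for polynomial $\varphi$ with $\varphi(0)=0$, all hypotheses of Theorem~\ref{T:main} hold, with $K_j=0$ and $\lambda_*=1$. For $\cP(y)=y_1$ we also have~\eqref{D}.

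Put $q\coloneqq(y_1(1),y_2(1))$ and $\epsilon\coloneqq\e^{-2(T-2)}$, for $T>2$. Without constraints, the least control cost needed to reach $q$ is $\frac12|q|^2$. For $\cP(y)=y_1$, the FTH problem thus reduces to minimizing
\begin{equation}\label{red}
\tfrac92+\tfrac12(|q|^2-4)^2+\psi(q_2)-\tfrac12\epsilon q_2^2,\qquad\psi\coloneqq\tfrac12\varphi(1,\cdot)^2.
\end{equation}
The ITH problem corresponds to $\epsilon=0$.

Take $\bC=\R^2$, $\beta=1$, an even $k\ge2$, and $\varphi=(y_2^2-y_0^2)^{k/2}$. Then
\[
\cJ(\zeta)-V=\tfrac12(|q|^2-4)^2+\tfrac12(q_2^2-1)^k+\tfrac12|u-q1_{(0,1)}|^2.
\]
The ITH solutions have $q=(\pm\sqrt3,\pm1)$, and~\eqref{growth} holds with this $k$. By~\eqref{red}, the FTH solutions have $q_2^2=1+(\epsilon/k)^{1/(k-1)}$. Their distance to the ITH solutions at time $1$ is therefore of exact order $\e^{-2T/(k-1)}$. The difference $V-\fV^T(z)$ is of exact order $\e^{-2T}$.

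For $\cP(y)=(y_1^2+(y_2-1)^2)^{1/2}$, the last term of the objective in~\eqref{red} becomes $\frac12-\sqrt\epsilon\,q_2$. The FTH solutions then have $q_2\to1$ and $\psi'(q_2)=\sqrt\epsilon$, so the distance is of exact order $\e^{-T/(k-1)}$. Thus, for every even $k$ and for both choices of $\eps_T$, the convergence rate on bounded intervals given by Theorem~\ref{T:main} is false with any $\lambda>\lambda_*$.

\subsection{Loss of the exponential rate}\label{sS:fail}
We keep this system, with $\cP(y)=y_1$, and consider two variants.

In the first one, $\bC=\R^2$, $\beta=1$, and $\varphi=\exp(-1/(|y_2|-1))$ for $|y_2|>1$, with $\varphi=0$ otherwise. The data are $C^\infty$ in the state, and only the analyticity of $\cQ$ fails.

In the second one, $\varphi=0$ and
\[
\beta(t)=\frac{\beta_0}{1+2/|\log t|},\qquad\bC=\R\times[-\beta_0,\beta_0],
\]
where $\beta_0$ normalizes $\int_0^1\beta^2$. The hypotheses of Theorem~\ref{T:main} hold, but the constraint is active. The reduction~\eqref{red} remains valid, with $\psi(q_2)\in[0,+\infty]$ now denoting the extra control cost caused by the constraint. The unconstrained optimal control $u_2=q_2\beta$ is admissible exactly when $|q_2|\le1$. For small $d>0$ let $\tau\coloneqq\e^{-1/d}$ and $\alpha\coloneqq\int_0^\tau\beta^2$. Since $\beta\le\beta_0/(1+2d)$ on $(\tau,1)$, the control $u_2=\frac{1+d}{1-\alpha}\beta1_{(\tau,1)}$ is admissible. It reaches $q_2=1+d$ at the extra cost $\frac{(1+d)^2\alpha}{2(1-\alpha)}$.

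In both variants, therefore, $\psi\ge0$ vanishes exactly on $[-1,1]$, and $\psi(1+d)\le C\e^{-1/d}$ for small $d$. All ITH solutions have $|q_2|\le1$. Take $d\coloneqq1/(5T)$, so that $\psi(1+2d)<\epsilon d$ for large $T$. At a point with $|q|=2$ and $q_2=1+2d$, the objective in~\eqref{red} is then below $\frac92-\frac12\epsilon(1+d)^2$. This number is a lower bound for the objective on $\{|q_2|\le1+d\}$. Hence, for large $T$,
\[
|y^T(1)-\widehat y(1)|\ge\frac1{5T}
\]
for every FTH solution and every ITH solution. Neither analyticity nor the restriction on the constraint can be omitted from the first claim of Theorem~\ref{T:main}(ii).

\subsection{The Schl\"ogl equation}
We return to the example of~\cite[Sect.~4.3]{Rod}. On $\Omega=(0,1)$, with homogeneous Neumann conditions, let
\[
\partial_ty=\nu y_{xx}+h(y)+Bu,\qquad h(y)=-y(y+1)(y-2),\qquad Bu=\sum_{i=1}^Mu_i1_{\omega_i}.
\]
The $\omega_i\subseteq(\frac{i-1}M,\frac iM)$ are intervals of equal positive length, and $|u_i|\le C_u$ with $0<C_u\le+\infty$. We take $\cN(u)=u$, $\cP=0$, and $\cQ(y)=\sqrt\gamma P_Ny$. Here $\gamma>0$ and $P_N$ is the orthogonal projection onto the first $N$ Neumann eigenfunctions. The spaces are $\cH=L^2(\Omega)$ and $\cX_I^y=\{y\in L^2(I,H^1)\mid\dot y\in L^2(I,(H^1)')\}$. FTH solutions exist by the direct method.

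\begin{corollary}
Let $\nu M^2>\frac92$, $\nu\pi^2N^2>\frac94$, and $z\in L^2(\Omega)$. For every $C_u$ with $\fV_0(z)<+\infty$ and every $\lambda\in(0,\lambda_*)$, we have $|\fV^T(z)-\fV_0(z)|\le C\e^{-2\lambda T}$. If $C_u=+\infty$, or if $C_u$ exceeds a threshold depending on $z$, then $\fV_0(z)<+\infty$ and every family of FTH solutions satisfies~\eqref{whole} for some $k\ge2$ and all large $T$.
\end{corollary}

The values $\nu=0.1$, $M=12$, and $N=20$ used in~\cite{Rod} satisfy both inequalities.

\begin{proof}
Assumption~\ref{A:conc} is standard for these spaces. We have $h(y)y\le\frac94y^2$ and $|y|^2\le|P_Ny|^2+(\pi N)^{-2}|y_x|^2$, with norms in $L^2(\Omega)$. Testing the equation with $y$ gives
\[
\tfrac{\mathrm d}{\mathrm dt}|y|^2+c|y|_{H^1}^2\le C\bigl(|P_Ny|^2+|u|^2\bigr).
\]
Integrating this over $I$ and over windows of length at most $2$, we find
\[
\|\zeta\|_I^2+|y|_{L^2(I,H^1)}^2\le C\bigl(|y(\iota_0)|^2+\cJ_I(\zeta)\bigr).
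\]
The inequality $|y^3|\le C|y|^2|y|_{H^1}$ then bounds $\dot y$. If $\fV_0(z)<+\infty$, these estimates and the Aubin--Lions lemma give Assumptions~\ref{A:comp} and~\ref{A:an}(a), as well as~\eqref{D} and~\eqref{bdd}.

Let $I$ have length at most $1$ and put $Y\coloneqq\mathcal C(\overline I,L^2)\cap L^2(I,H^1)$. This space embeds in $L^6(I\times\Omega)$, so $h$ is a continuous polynomial from $Y$ into $L^1(I,L^2)$. The trajectories in Assumption~\ref{A:an}(b) are bounded in $Y$. Since $h'\le\frac73$, the equation linearized along them has a uniformly bounded solution operator from $L^2\times L^1(I,L^2)$ into $Y$. The contraction principle gives (b). If $v^n\rightharpoonup v$, the differences of the states satisfy
\[
\tfrac{\mathrm d}{\mathrm dt}|y^n-y|^2\le C|y^n-y|^2+2(B(v^n-v),y^n-y).
\]
The $y^n$ are precompact in $L^2(I,L^2)$. So the time integrals of the last term tend to zero uniformly, which gives (c).

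Let $\overline y_i$ be the mean of $y$ over $\omega_i$. On the $i$th cell, $|y(x)-\overline y_i|$ is at most $M^{-1/2}$ times the $L^2$-norm of $y_x$ on that cell. Hence
\[
|y|^2\le\tfrac2M\sum_i\overline y_i^2+\tfrac2{M^2}|y_x|^2.
\]
Since $\nu M^2>\frac92$, the feedback $u_i=-K\overline y_i$ with large $K$ gives $\frac{\mathrm d}{\mathrm dt}|y|^2\le-c|y|^2$, both for the equation and for its linearization at zero. This proves Assumption~\ref{A:stab}, and also $\fV_0(z)<+\infty$ when $C_u=+\infty$.

By Lemma~\ref{L:track}, the unconstrained ITH optimal controls have a common $L^\infty$-bound. For any larger $C_u$, the constrained ITH problem has the same solutions and the constraint is inactive. All claims now follow from Theorem~\ref{T:main}.
\end{proof}

\section{Concluding remarks}\label{S:end}
Under the compactness hypothesis of~\cite{Rod}, boundedness can replace the vanishing of the cost-to-go. For analytic systems with stabilizable linearization and inactive constraints, boundedness of the FTH solutions already forces exponential convergence to the set of ITH solutions on bounded intervals.

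The result has limitations. The constants and the order $k$ depend on the initial state, and the proof gives no bound for $k$. When the ITH solution is not unique, the nearby solution $\widehat\zeta^T$ may depend on $T$. With active constraints we obtain the exponential estimate for the costs and strong convergence of the pairs, but a rate for the pairs only under~\eqref{growth}. The counterexample in section~\ref{sS:fail} is nonautonomous, and we do not decide whether~\eqref{growth} holds for the Schl\"ogl equation with active constraints.

\end{document}
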